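## A SHORT PROOF OF TREIMAN'S FORMULAS FOR CLARKE'S NORMALS AND GRADIENTS IN SMOOTH BANACH SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** Treiman represented Clarke's normal cone and generalized gradients by weak-star limits of epsilon-normals and epsilon-subgradients, in Banach spaces with an equivalent Gateaux or Fréchet differentiable norm. Both representations are derived here from a single minimization. One inclusion for the gradients built from Hadamard subgradients can fail, as originally stated, when the tangent cone to the epigraph is a vertical line. It is proved in every other case, and a small change in one definition removes the exception.

**1. Introduction.** The aim of this paper is a short common proof of the two main results of Treiman [19], the normal cone theorem and the gradient theorem (Theorems 4.2 and 6.1 there). We first recall the objects that they describe.

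Let $E$ be a real Banach space, $C\subset E$ a closed set and $x\in C$. The *Clarke tangent cone* $T_C(x)$ consists of those $y$ for which
$$\operatorname{dist}(a_k+\lambda_k y,\,C)/\lambda_k\to0$$
whenever $a_k\to x$ in $C$ and $\lambda_k\to0^+$. It is a closed convex cone [5], and it coincides with the cone defined by drops in [19]; see [18]. Its polar is the *normal cone* $N_C(x)$. Throughout, $f:E\to(-\infty,+\infty]$ is lower semicontinuous (lsc) and finite at $x$, and
$$T:=T_{\operatorname{epi}f}(x,f(x)),\qquad \partial f(x):=\{v^*:(v^*,-1)\in T^\circ\}.$$
We call $E$ *Gateaux (Fréchet) smooth* if some equivalent norm is Gateaux (Fréchet) differentiable off $0$.

In $\mathbf R^n$, limits of proximal normals generate $N_C(x)$, and finite and singular limits of proximal subgradients generate $\partial f(x)$ [5, 17]. Treiman extended these formulas to smooth spaces by using $\varepsilon$-normals and $\varepsilon$-subgradients. His argument starts from the drop description of the tangent cone and uses a geometric lemma and three different penalty functions.

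Related formulas appear in [2, 3, 11, 12, 14], and the Fréchet formulas hold in all Asplund spaces [16], a generality not attempted here. The standard proof of the latter [15] passes through Lipschitz functions, distance functions, sets and epigraphs. It also needs a separate theorem converting horizontal normals into scaled subgradients. Another approach to such questions is the multidirectional mean value inequality of Clarke and Ledyaev [6]; see [1, 7, 20]. The recent simplified proof of that inequality in [10] combines the Bishop–Phelps lemma, a penalization and a fuzzy sum rule.

The proof below needs no mean value theorem, sum rule, smooth variational principle or analysis of horizontal normals. Ekeland's principle is applied to
$$(w,s)\mapsto f(w)-\beta s+K\big(|w-a-sy|-\rho s\big)_+^2,$$
where $r_+=\max\{r,0\}$. Varying $w$ produces a subgradient, and varying $s$ produces the one estimate required of it. Sets and functions, vertical and nonvertical directions, and both kinds of smoothness are covered together. The other tools are basic functional analysis and a compactness theorem that [19] also uses.

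The auxiliary variable $s$ and the quadratic penalty come from the work of Clarke and Ledyaev [6] (compare [1, 13]), and (4.3) below is an inequality of their type. The use of a common Lipschitz constant to obtain uniformity, and the separation of bounded from unbounded subgradients, follow [19]. The saving comes from penalizing the distance to a moving *ball*. This penalty is an explicit function of the norm, it can be differentiated in both variables, and its derivative controls its local Lipschitz constant.

The normal cone theorem and the Fréchet gradient formula are obtained exactly as stated in [19]. The remaining inclusion $\partial_Uf(x)\subset\partial f(x)$ is proved when $T\ne\{0\}\times\mathbf R$. Example 5.2 shows that it is false without this restriction, and Theorem 5.1(c) gives a repair.

**2. Local normals and subgradients.** The definitions in this section and the next are those of [19], arranged so that sets are a special case of functions. We write $B(h,\eta)$ for an open ball, and $\iota_C$ for the function equal to $0$ on $C$ and $+\infty$ elsewhere.

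**DEFINITION 2.1.** A set $S$ is a *sponge* around $z$ if each $h\neq0$ has a neighborhood $H$ with $z+[0,\lambda]\cdot H\subset S$ for some $\lambda>0$. Sponges $S_k$ around $x_k$ are *uniform in $h$* if there are one neighborhood $H$ of $h$ and numbers $\lambda_k>0$ with $x_k+[0,\lambda_k]\cdot H\subset S_k$ for all large $k$.

**DEFINITION 2.2.** Let $g(z)$ be finite and $\varepsilon>0$. A functional $v^*$ is an *$H_\varepsilon$-subgradient* (*$F_\varepsilon$-subgradient*) to $g$ at $z$ if
$$g(w)\ge g(z)+\langle v^*,w-z\rangle-\varepsilon|w-z| \tag{2.1}$$
for all $w$ in some sponge around (neighborhood of) $z$. The *$H_\varepsilon$-normals* and *$F_\varepsilon$-normals* to $C$ are the corresponding subgradients to $\iota_C$.

**3. Limits of normals and subgradients.** All of the limiting sets are built from sequences of one form. As usual, $x_k\to_f x$ means that $x_k\to x$ and $f(x_k)\to f(x)$.

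**DEFINITION 3.1.** An *$H$-sequence* (*$F$-sequence*) for $f$ at $x$, with *limit* $v^*$, consists of points $x_k\to_f x$, numbers $\varepsilon_k\searrow0$ and $\tau_k>0$, and $H_{\varepsilon_k}$-subgradients ($F_{\varepsilon_k}$-subgradients) $v_k^*$ to $\tau_kf$ at $x_k$ that converge weak\* to $v^*$. Either $\tau_k\equiv1$ and the sequence is *finite*, or $\tau_k\searrow0$ and it is *singular*. We put $\tau=\lim\tau_k$.

An $H$-sequence is *uniform* if for each $\gamma>0$ there are sponges $S_k$ around $x_k$, uniform in every $h\ne0$, on which (2.1) holds for $\tau_kf$, $x_k$ and $v_k^*$ with $\varepsilon=\max\{\gamma,\varepsilon_k\}$.

**DEFINITION 3.2.** The limits of finite and of singular uniform $H$-sequences form the sets $\hat\partial_Uf(x)$ and $\hat\partial_U^\infty f(x)$, and
$$\partial_Uf(x):=\operatorname{cl}^*\operatorname{co}\big[\hat\partial_Uf(x)+\hat\partial_U^\infty f(x)\big].$$
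The set $\partial_Ff(x)$ is defined in the same way from $F$-sequences.

**DEFINITION 3.3.** The limits of $H$-sequences and of $F$-sequences for $\iota_C$ at $x$ form the cones $\hat N_H(C,x)$ and $\hat N_F(C,x)$. A limit $v^*$ belongs to $\hat N_U(C,x)$ if the sponges on which the $v_k^*$ satisfy (2.1), with $\varepsilon=\varepsilon_k$, can be chosen uniform in every $h$ with $\langle v^*,h\rangle>0$. The weak\* closed convex hulls of these three cones are $N_H(C,x)$, $N_F(C,x)$ and $N_U(C,x)$.

The factors $\tau_k$ play no role in Definition 3.3, since $\tau_k\iota_C=\iota_C$. None of the limiting sets changes under equivalent renorming. In any $H$-sequence the $v_k^*$ are bounded, by the uniform boundedness principle.

It is convenient to treat uniformity one direction at a time. For $h\in E$, say that an $H$-sequence satisfies $U(h)$ if for each $\gamma>0$ there are a neighborhood $H$ of $h$ and numbers $\lambda_k>0$ such that, for all large $k$,
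$$\tau_kf(x_k+th')\ge\tau_kf(x_k)+t\langle v_k^*,h'\rangle-\gamma t\qquad(h'\in H,\ 0\le t\le\lambda_k). \tag{3.1}$$

**REMARK.** (1) An $H$-sequence is uniform if and only if it satisfies $U(h)$ for all $h\ne0$. Indeed, $S_k$ may be taken to be the whole set on which the required inequality holds, and this set is a sponge. Moreover, $\max\{\gamma,\varepsilon_k\}=\gamma$ for large $k$, and $|h|/2\le|h'|\le2|h|$ for $h'$ near $h$.

(2) An $F$-sequence satisfies $U(h)$ for every $h$, including $0$. A sequence that defines $v^*\in\hat N_U(C,x)$ satisfies $U(h)$ whenever $\langle v^*,h\rangle>0$. In both cases take $H$ bounded, so that eventually $\varepsilon_k|h'|\le\gamma$ on $H$.

(3) Multiplying $\tau_k$, $\varepsilon_k$ and $v_k^*$ by a positive constant, or by $1/k$, preserves the subgradient inequalities and each $U(h)$. Hence the singular limits in any class considered below form a cone. This cone contains $0$ if the class has a finite sequence.

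The easy inclusions all follow from the next lemma.

**LEMMA 3.4.** *Suppose that an $H$-sequence for $f$ at $x$ satisfies $U(h)$ and that $\langle v^*,h\rangle>\tau\alpha$. Then $(h,\alpha)\notin T$. If $f=\iota_C$ and $\alpha=0$, there are a neighborhood $H$ of $h$ and $\lambda_k>0$ such that $x_k+(0,\lambda_k]\cdot H$ misses $C$ for large $k$; in particular, $h\notin T_C(x)$.*

**PROOF.** The $v_k^*$ are bounded. Hence there are $\gamma>0$ and a neighborhood $W$ of $(h,\alpha)$ such that $\langle v_k^*,h'\rangle-\gamma>\tau_k\alpha'$ for all $(h',\alpha')\in W$ and all large $k$. After shrinking $W$, (3.1) gives
$$f(x_k+th')>f(x_k)+t\alpha'\qquad((h',\alpha')\in W,\ 0<t\le\lambda_k).$$
Thus $(x_k,f(x_k))+(0,\lambda_k]\cdot W$ misses $\operatorname{epi}f$, and $(h,\alpha)\notin T$. For the last assertion take $\alpha'=0$. $\square$

**4. Normal cone theorem.** Two known results are used in this section.

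**THEOREM 4.1** [8]. *Let $(M,d)$ be a complete metric space, and let $\Phi:M\to(-\infty,+\infty]$ be lsc, bounded below and finite at $q_0$. For each $\delta>0$ there is a $q\in M$ with $\Phi(q)\le\Phi(q_0)$ and $\Phi(q')\ge\Phi(q)-\delta d(q,q')$ for all $q'\in M$.*

**THEOREM 4.2** [9]. *If $E$ is Gateaux smooth, every bounded sequence in $E^*$ has a weak\* convergent subsequence.*

The first of Treiman's theorems is the following.

**THEOREM 4.3.** *Let $C$ be a closed subset of a Banach space $E$ and let $x\in C$. Then $N_F(C,x)\subset N_U(C,x)\subset N_C(x)$. If $E$ is Gateaux smooth, then*
$$N_U(C,x)=N_C(x)\subset N_H(C,x).$$
*If $E$ is Fréchet smooth, then $N_F(C,x)=N_C(x)$.*

The work for both theorems is done in one lemma, a converse to Lemma 3.4.

**LEMMA 4.4.** *Let $E$ be Gateaux smooth and let $(y,\alpha)\notin T$. Then there is an $H$-sequence for $f$ at $x$ that satisfies $U(h)$ for every $h\in E$ and whose limit satisfies $\langle v^*,y\rangle>\tau\alpha$. If $E$ is Fréchet smooth, it can be taken to be an $F$-sequence.*

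**PROOF.** Give $E$ its differentiable norm and $E\times\mathbf R$ the maximum norm. There are $\rho>0$, $\lambda_k\to0^+$ and $(a_k,r_k)\to(x,f(x))$ in $\operatorname{epi}f$ such that $(a_k,r_k)+\lambda_k(y,\alpha)$ is farther than $2\rho\lambda_k$ from $\operatorname{epi}f$. With $\beta=\alpha+2\rho$, it follows that
$$f(w)>f(a_k)+\beta\lambda_k\quad\text{whenever }|w-a_k-\lambda_ky|\le2\rho\lambda_k. \tag{4.1}$$
Let $D$ be a closed ball about $x$ on which $f$ is bounded below. We may assume that all $a_k$ lie in $D$.

*The minimization.* Fix $k$ and write $a=a_k$, $\lambda=\lambda_k$. Choose $K>0$ with $K(\rho\lambda)^2\ge f(a)-\inf_Df+|\beta|\lambda$, and put
$$p(w,s)=K\big(|w-a-sy|-\rho s\big)_+^2,\qquad \Phi(w,s)=f(w)-\beta s+p(w,s).$$
Apply Theorem 4.1 on $D\times[0,\lambda]$, starting from $(a,0)$. It gives a point $(x_k,\sigma)$ with $\Phi(x_k,\sigma)\le f(a)$ and
$$\Phi(w,s)\ge\Phi(x_k,\sigma)-\big(|w-x_k|+|s-\sigma|\big)/k\quad\text{on }D\times[0,\lambda]. \tag{4.2}$$
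The bound $\Phi(x_k,\sigma)\le f(a)$ implies that $p(x_k,\sigma)\le K(\rho\lambda)^2$ and that
$$|x_k-a-\sigma y|\le2\rho\lambda,\qquad f(x_k)\le r_k+|\beta|\lambda.$$
These estimates and lower semicontinuity give $x_k\to_f x$. They also give $\sigma<\lambda$, since for $\sigma=\lambda$ inequality (4.1) would force $\Phi(x_k,\sigma)>f(a)$. From now on $k$ is so large that $x_k\in\operatorname{int}D$ and $1/k\le\rho$.

*The two variations.* Let $m=2K(|x_k-a-\sigma y|-\rho\sigma)_+$. If $m>0$, the norm has a derivative $u^*$ at the nonzero vector $x_k-a-\sigma y$, with $|u^*|=1$, and we set $z_k^*=-mu^*$. If $m=0$, we set $z_k^*=0$; in this case $p$ vanishes to second order at $(x_k,\sigma)$. In both cases $|z_k^*|=m$. Since $r\mapsto Kr_+^2$ is continuously differentiable, the function $p_k=p(\cdot,\sigma)$ is Lipschitz near $x_k$ with constant $1+|z_k^*|$. Its Gateaux (Fréchet) derivative at $x_k$ is $-z_k^*$, and
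$$\frac{\partial p}{\partial s}(x_k,\sigma)=\langle z_k^*,y\rangle-\rho|z_k^*|.$$
Take $w=x_k$ in (4.2) and let $s\searrow\sigma$, which is possible because $\sigma<\lambda$. This gives $-\beta+\langle z_k^*,y\rangle-\rho|z_k^*|\ge-1/k$, and hence
$$\langle z_k^*,y\rangle\ge\alpha+\rho(1+|z_k^*|). \tag{4.3}$$
Taking $s=\sigma$ in (4.2) gives
$$f(w)-f(x_k)\ge-\big(p_k(w)-p_k(x_k)\big)-|w-x_k|/k\qquad(w\in D). \tag{4.4}$$

*The limit.* If the $z_k^*$ are bounded, let $\tau_k=1$. Otherwise pass to a subsequence along which $1\le|z_k^*|\nearrow\infty$, and let $\tau_k=1/|z_k^*|$. In either case $\tau_k\le1$ and
$$1\le\tau_k(1+|z_k^*|)\le L$$
for some constant $L$. By Theorem 4.2, a subsequence of $v_k^*=\tau_kz_k^*$ converges weak\* to some $v^*$. Multiplying (4.3) by $\tau_k$ yields $\langle v^*,y\rangle\ge\tau\alpha+\rho$.

In the Fréchet case, (4.4) shows that $v_k^*$ is an $F_{2/k}$-subgradient to $\tau_kf$ at $x_k$, and Remark (2) finishes the proof.

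In the Gateaux case, fix $h\in E$ and $\eta>0$. For $h'\in B(h,\eta)$, and for $t\ge0$ below a positive bound depending only on $k$, $h$ and $\eta$,
$$\tau_k\big(p_k(x_k+th')-p_k(x_k)\big)\le\tau_k\big(p_k(x_k+th)-p_k(x_k)\big)+L\eta t\le-t\langle v_k^*,h'\rangle+3L\eta t.$$
Here one term $L\eta t$ comes from the Lipschitz bound, one from the derivative in the direction $h$, and one from $|v_k^*|\le L$. By (4.4),
$$\tau_kf(x_k+th')\ge\tau_kf(x_k)+t\langle v_k^*,h'\rangle-\big(3L\eta+|h'|/k\big)t.$$
For fixed $k$ and $h\ne0$, choose $\eta$ so that $3L\eta\le|h'|/k$ on $B(h,\eta)$. This shows that $v_k^*$ is an $H_{2/k}$-subgradient to $\tau_kf$ at $x_k$. For fixed $h$ and $\gamma$, the choice $\eta=\gamma/(6L)$ gives (3.1) for all large $k$. $\square$

**PROOF OF THEOREM 4.3.** The inclusions $N_F(C,x)\subset N_U(C,x)\subset N_H(C,x)$ hold by definition. If $v^*\in\hat N_U(C,x)$ and $\langle v^*,h\rangle>0$, then $h\notin T_C(x)$ by Remark (2) and Lemma 3.4. Hence $N_U(C,x)\subset N_C(x)$.

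Now let $E$ be Gateaux smooth and let $y\notin T_C(x)$. Then $(y,0)$ is not tangent to $\operatorname{epi}\iota_C=C\times[0,\infty)$ at $(x,0)$. Lemma 4.4 supplies an $H$-sequence for $\iota_C$ with $\langle v^*,y\rangle>0$. Adjoin $E\setminus C$ to each of its sponges, which does not affect (2.1). By Lemma 3.4 the enlarged sponges are uniform in every $h$ with $\langle v^*,h\rangle>0$, so $v^*\in\hat N_U(C,x)$.

Thus the polar of $N_U(C,x)$ in $E$ lies in $T_C(x)$, and the bipolar theorem gives $N_C(x)\subset N_U(C,x)$. In the Fréchet case $v^*\in\hat N_F(C,x)$, and the same argument applies. $\square$

**5. The gradient theorem.** The second theorem follows from the same two lemmas.

**THEOREM 5.1.** *Let $f$ be an lsc function on a Banach space $E$, finite at $x$.*

(a) *The set $\partial_Ff(x)$ is contained in both $\partial_Uf(x)$ and $\partial f(x)$. If $T\ne\{0\}\times\mathbf R$, then $\partial_Uf(x)\subset\partial f(x)$.*

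(b) *If $E$ is Gateaux smooth, then $\partial f(x)\subset\partial_Uf(x)$, with equality if $T\ne\{0\}\times\mathbf R$. If $E$ is Fréchet smooth, then $\partial f(x)=\partial_Ff(x)$.*

(c) *If uniform sequences are also required to satisfy $U(0)$, then* (a) *and* (b) *hold with no restriction on $T$.*

*Note.* The restriction on $T$ holds automatically when $\partial f(x)\ne\emptyset$. It is absent from [19, Theorem 6.1].

**PROOF.** Every $F$-sequence is uniform, so $\partial_Ff(x)\subset\partial_Uf(x)$. By Lemma 3.4, the limit of a uniform sequence satisfies
$$\langle v^*,h\rangle\le\tau\alpha \tag{5.1}$$
for all $(h,\alpha)\in T$ with $h\ne0$. It satisfies (5.1) for $h=0$ as well if $U(0)$ holds, as it does for $F$-sequences.

Suppose instead that $T\ne\{0\}\times\mathbf R$, and let $(0,\alpha)\in T$. If $\alpha\ge0$, then (5.1) is trivial. If $\alpha<0$, then $T\supset\{0\}\times\mathbf R$, so $T$ contains some $(h,\alpha')$ with $h\ne0$. Being a convex cone, $T$ contains $(h,\alpha'+n\alpha)$ for every $n\ge1$. Applying (5.1) to these vectors forces $\tau=0$, and (5.1) again holds for $(0,\alpha)$.

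In each of these cases $(v^*,-\tau)\in T^\circ$. Since $T^\circ$ is a weak\* closed convex cone, all the asserted inclusions into $\partial f(x)$ follow.

For the reverse inclusions, let $E$ be Gateaux smooth. Let $A$ and $A^\infty$ be the sets of limits of finite and of singular $H$-sequences that satisfy $U(h)$ for every $h\in E$. In the Fréchet case use only $F$-sequences. It suffices to show that each $w^*\in\partial f(x)$ lies in $\operatorname{cl}^*\operatorname{co}(A+A^\infty)$.

Any $(y,\alpha)$ with $\langle w^*,y\rangle>\alpha$ lies outside $T$. In particular, Lemma 4.4 applies to $(0,-1)$ and gives a sequence with $0>-\tau$, that is, a finite sequence. Thus $A\ne\emptyset$, and $A^\infty$ is a cone containing $0$ by Remark (3).

If $w^*\notin\operatorname{cl}^*\operatorname{co}(A+A^\infty)$, separation gives $y\in E$ and $\alpha\in\mathbf R$ with
$$\langle w^*,y\rangle>\alpha\ge\langle v^*+u^*,y\rangle\qquad(v^*\in A,\ u^*\in A^\infty).$$
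Then $(y,\alpha)\notin T$, while $\langle\cdot,y\rangle\le\alpha$ on $A$ and $\langle\cdot,y\rangle\le0$ on $A^\infty$. This contradicts Lemma 4.4. $\square$

It remains to show that the exception in Theorem 5.1 is necessary for the original definition. The cause is that sponges disregard the direction $0$. Boţ and Nechita [4, Example 4], using an example of Penot, observed that this invalidates a comparison with Dini subgradients made in [19]. The next example is in the same spirit and concerns the gradient theorem itself.

**EXAMPLE 5.2.** Let $E=L^1[0,1]$, which is separable and hence Gateaux smooth. For $s\in[0,1]$ let $c(s)$ be the characteristic function of $[0,s]$, so that $|c(s)-c(s')|=|s-s'|$. Put $f(c(s))=-\sqrt s$, and $f=+\infty$ off this compact curve. Then $f$ is lsc. Take $x=0$.

Let $(c(s),r)\in\operatorname{epi}f$, with $s\ge0$ and $\lambda>0$ small, and put $s'=(\sqrt s+\lambda)^2$. Then $(c(s'),r-\lambda)\in\operatorname{epi}f$, and
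$$|c(s')-c(s)|/\lambda=2\sqrt s+\lambda.$$
Hence $(0,-1)\in T$ and $\partial f(0)=\emptyset$.

On the other hand, $S=E\setminus c((0,1])$ is a sponge around $0$. To see this, let $h\ne0$. Choose $b\in(0,1)$ and a bounded neighborhood $H$ of $h$, no member of which vanishes almost everywhere on $[b,1]$. If $th'=c(s)$ with $h'\in H$ and $s>0$, then $t|h'|=s>b$, which is impossible for small $t$.

Since $f=+\infty$ on $S\setminus\{0\}$, every $v^*\in E^*$ satisfies (2.1) at $0$ on $S$, for every $\varepsilon>0$. The constant sequences $x_k=0$, $v_k^*=v^*$ are therefore uniform. Thus $\partial_Uf(0)=E^*$, although $\partial f(0)=\emptyset$.
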